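\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\diam}{diam}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}}
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\title{The Black-Box Strategic Law of Large Numbers\\ and Its Exact Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Strategic Law of Large Numbers of Chen, Chen, Gao, Yan and Zhang expresses the global maximum of a continuous function on a box as the limiting value of a two-armed decision problem. Its optimal strategies require complete knowledge of the function. This paper solves the black-box version, in which a strategy learns the function only near its running sample mean. In every dimension $d\ge2$ we find the minimax regret over Lipschitz functions, constant included. With $n$ rounds and $m=n^{o(1)}$ starts, it is asymptotic to an explicit multiple of $(m\log n)^{-1/(d-1)}$. The formula extends to general step sizes and to every convex body, and so gives the exact limit on global search by iterations of Frank--Wolfe type. We also find the critical radius at which queries around the mean restore a polynomial rate, together with the resulting exponent. Finally, we construct one single-start strategy that reaches the global maximum of every continuous function in probability, and show that no such strategy converges almost surely on any nonconstant function.

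\medskip
\noindent\textbf{Keywords:} Black-box global optimization, strategic sampling, minimax regret, Frank--Wolfe method, Funk metric, lamination
\end{abstract}

\section{Introduction}

Multi-modal functions are hard to maximize because local evaluations say little about distant peaks. This paper studies the problem
\begin{equation}\label{opt}
\max_{x\in\Gamma}f(x),\qquad \Gamma=[0,1]^d,\quad d\ge2,
\end{equation}
where $f$ is continuous and is available only through evaluations. Other rectangles reduce to $\Gamma$ by rescaling.

Chen, Chen, Gao, Yan and Zhang \cite{CCGYZ} recast \eqref{opt} as a decision problem. In each round and each coordinate, a strategy draws from one of two arms with means $0$ and $1$, and the candidate solution is the sample mean of all draws. Their Strategic Law of Large Numbers (StLLN) says that, for each $f$, the best strategy drives the expected value of the candidate to $\max f$. The error is $O(n^{-1/2})$ if $f$ is Lipschitz. However, the optimal strategies are built from a maximizer of $f$, or from a PDE with terminal data $f$, so they presuppose the whole function.

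The practical algorithm of \cite{CCGYZ}, Strategic Monte Carlo Optimization (SMCO), uses only the signs of finite differences at the running mean. Under coordinatewise monotonicity conditions, its gradient version is shown to reach a local maximizer, and a global one when the number of starts grows. The authors ask whether optimal strategies can be implemented tractably, and how well other strategies can perform.

We answer both questions, in the worst-case sense, for all strategies that observe $f$ only near the running mean. Our main result, Theorem \ref{thm-rate}, states that the best regret that can be guaranteed over $1$-Lipschitz functions, with $n$ rounds and $m=n^{o(1)}$ starts, is asymptotic to
\begin{equation}\label{main}
\frac{d-1}{2d}\left(\frac{I_d}{d\,m\log n}\right)^{1/(d-1)},
\qquad I_d=\int_\Gamma\frac{dx}{2\sum_{j}x_j(1-x_j)} .
\end{equation}
The lower bound allows derivatives of all orders, unlimited memory and adaptive restarts. The matching strategy needs one function value per round. Both bounds rest on a conservation law: for a suitable weighted length, the sample mean travels essentially the same distance under every strategy.

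Formula \eqref{main} is far from the rate $n^{-1/d}$ of unrestricted search, and two further results locate the cause. Theorem \ref{thm-gen} gives the exact regret for general step sizes on any convex body. It shows that unequal weights in the sample mean recover every exponent below $1/d$. Theorem \ref{thm-wide} keeps equal weights and widens the queries. Polynomial rates first appear at query radii of order $(\log n)^{-1/(d-1)}$, and we compute the exponent there.

We also settle the qualitative question. SMCO with rare, randomly timed excursions converges in probability to the global maximum of every continuous function from a single start. No local strategy with this property can converge almost surely, or at a polynomial rate, on even one nonconstant function (Theorem \ref{thm-lln}). An integral test describes the rates that remain possible (Theorem \ref{thm-exc}).

\medskip
\noindent\textbf{Related Literature:}

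(i) \textbf{Strategic sampling and Frank--Wolfe methods:} The closest work is \cite{CCGYZ}, whose model and regret we adopt. Without noise, its sign rule is the method of Frank and Wolfe \cite{FW} with harmonic steps. Sign methods with weight decay, such as Lion, are also averaging iterations on a box \cite{Lion}. The theory of these methods concerns convex problems or stationary points; see \cite{BCP,WKP} for open-loop steps. We are not aware of an earlier sharp bound on their capacity for global search.

(ii) \textbf{Complexity of black-box optimization:} With unrestricted queries, the minimax rate for Lipschitz functions is $n^{-1/d}$ \cite{Suk,NY,Nov}; see \cite{PTPK} for recent results with noisy evaluations. Local oracles and the device of hiding a small peak come from this literature. It is also classical that a universally convergent method must sample densely \cite{SB}, which is the first step in the proof of Theorem \ref{thm-lln}(b). Rare forced exploration goes back to Robbins \cite{Rob}.

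(iii) \textbf{Search with limited mobility:} Comparing the volume of a region with the rate at which a searcher sweeps it is a standard argument in search games \cite{Gal,AG}. Related problems are the irrigation problem \cite{MT} and bandits with movement costs \cite{KLM}. Here the speed depends on both position and direction, and it changes when the direction is reversed. The travel time is the Funk metric \cite{Funk} of the domain. To build efficient closed sweeps in this metric we combine assignment duality with lamination, a technique from the study of microstructure \cite{Mul}. Our rounding of paths to arm choices is of the type used in the chairman assignment problem \cite{Tij}.

\medskip
\noindent\textbf{Outline of the rest of the paper:}

Section \ref{sec-theory} defines local strategies and states the theorems and algorithms. Section \ref{sec-end} concludes. All proofs are in Appendix \ref{app}.

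\section{Theory and Algorithms}\label{sec-theory}

\subsection{Framework: Optimization by Local Strategies}

We write $\|\cdot\|$ for the supremum norm. Distances and Lipschitz constants refer to this norm, and $B(x,s)$ is the closed cube with center $x$ and radius $s$. A function on $\Gamma$ is extended to $\R^d$ by $f(x)=f(\Pi x)$, where $\Pi$ is the coordinatewise projection onto $\Gamma$.

A \emph{run} begins with an index $k_0\ge1$ and a point $x_{k_0}\in\Gamma$, and evolves by
\begin{equation}\label{run}
x_{k+1}=x_k+\gamma_k(\vartheta_k+\xi_k-x_k),\qquad \gamma_k=\frac1{k+1}.
\end{equation}
Here $\vartheta_k\in\{0,1\}^d$ lists the chosen arms. The noise vectors $\xi_k$ are i.i.d., centered and bounded, and $\xi_k$ is drawn after $\vartheta_k$ is chosen. A choice $k_0>1$ is the boosted index of \cite{CCGYZ}. For $k_0=1$, the point $x_{n+1}$ differs from their sample mean $S_n/n$ by $O(1/n)$.

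Fix an integer $q\ge1$ and nonincreasing radii $r_k\ge0$. In a round with index $k$, a \emph{local strategy} queries at most $q$ points of $B(x_k,r_k)$ and then chooses $\vartheta_k$. The answer at $z$ contains $f(z)$. It may contain anything else, such as derivatives, provided that two functions which agree near $z$ give the same answer.

The strategy may use its whole history and independent randomization. Between rounds it may open a new run, with any starting point and index. A \emph{single-start} strategy has one run, with $k_0=1$ and a prescribed starting point. SMCO and its variants SMCO-R and SMCO-BR are local, with $q=2d+1$ and $r_k=O(1/k)$.

Let $\hat x_n$ be the current mean after $n$ rounds in total. The regret of a strategy $\theta$ is
\[
R_f^\theta(n)=\max_\Gamma f-E[f(\hat x_n)].
\]
The StLLN of \cite{CCGYZ} chooses $\theta$ after $f$. In the black-box problem, $\theta$ is chosen first.

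\begin{Thm}[\textbf{Black-Box Strategic Law of Large Numbers}]\label{thm-lln}
(a) There is a single-start local strategy $\theta$, with $q=2d+1$ and $r_k=1/k$, which does not depend on $n$ and satisfies
\begin{equation}\label{univ}
\lim_{n\to\infty}R^\theta_f(n)=0\quad\text{for every continuous }f.
\end{equation}
(b) Let $\theta$ be any single-start local strategy, with $r_k\to0$, which does not depend on $n$ and satisfies \eqref{univ}. Then for every continuous $f$, almost surely every point of $\Gamma$ is a cluster point of $(\hat x_n)$. If $f$ is not constant, $f(\hat x_n)$ almost surely fails to converge, and
\begin{equation}\label{test}
\sum_{n\ge1}\frac{R_f^\theta(n)}{n}=\infty .
\end{equation}
\end{Thm}

Thus the weak law survives in the black-box setting and the strong law does not. To measure speed, define
\[
\mathcal R(n,m)=\inf_\theta\ \sup_{f\ 1\text{-Lipschitz}}R_f^\theta(n),
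\]
where $\theta$ ranges over local strategies with at most $m$ runs and may depend on $n$. Let $\mathcal R(n)$ be the same quantity for single-start strategies. Put
\[
V(x)=\sum_{j=1}^dx_j(1-x_j),\qquad I_d=\int_\Gamma\frac{dx}{2V(x)},\qquad \kappa_d=\frac{d-1}{2d}\,d^{-1/(d-1)} .
\]

\begin{Thm}[\textbf{Exact Convergence Rate}]\label{thm-rate}
Suppose that $r_k=O(1/k)$ and $\log m=o(\log n)$. Then, as $n\to\infty$,
\begin{equation}\label{rate}
\mathcal R(n,m)=(\kappa_d+o(1))\left(\frac{I_d}{m\log n}\right)^{1/(d-1)}.
\end{equation}
The same formula with $m=1$ holds for $\mathcal R(n)$ whenever $\sum_kr_k^{d-1}/k<\infty$. The upper bounds are attained by strategies that evaluate only $f(x_k)$. The lower bounds remain true if the strategy may report any point in place of $\hat x_n$.
\end{Thm}

For $d=2$, polar coordinates give $I_2=2\int_0^{\pi/4}\log(2\cos^2t/\cos 2t)\,dt=2G$, where $G$ is Catalan's constant. Hence $\mathcal R(n)\sim G/(4\log n)$ on the square.

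\begin{remark}\label{rem-cons}
The constant comes from the identity
\begin{equation}\label{cons}
\|a-x\|_1=2V(x)+\nabla V(x)\cdot(a-x),\qquad x\in\Gamma,\ a\in\{0,1\}^d,
\end{equation}
which is checked one coordinate at a time. In the time $t=\log k$, the noise-free mean approximately solves $\dot y=a(t)-y$ with $a(t)\in\{0,1\}^d$. For any such solution in the interior, \eqref{cons} gives
\[
\int_0^T\frac{\|\dot y\|_1}{2V(y)}\,dt=T+\frac12\log\frac{V(y(T))}{V(y(0))}.
\]
A moving cube of radius $\rho$ sweeps new volume at rate at most $(2\rho)^{d-1}\|\dot y\|_1$. Covering $\Gamma$ should therefore take time $I_d(2\rho)^{1-d}$.
\end{remark}

\begin{remark}\label{rem-lower}
The proof gives three more lower bounds, for all $m\ge1$ and $n\ge2$. First, $\mathcal R(n,m)\ge c(m\log n)^{-1/(d-1)}$, so a polynomial rate needs polynomially many starts. Second, over the unit ball of $C^s(\Gamma)$ the regret is at least $c(m\log n)^{-s/(d-1)}$. Third, if $d\ge3$ and the strategy may query freely on the $d$ axis-parallel lines through $x_k$, the Lipschitz regret is still at least $c(m\log n)^{-1/(d-2)}$. Thus for $d\ge3$ no choice of widths for coordinatewise differences removes the logarithm.
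\end{remark}

\subsection{A Concrete Minimax Strategy}

Let $K$ be a convex body, that is, a compact convex set with nonempty interior. Call a Lipschitz path $p$ in $K$ \emph{admissible} if $p+\dot p\in K$ almost everywhere. For now $K=\Gamma$. Let $y_k$ be the solution of \eqref{run} with the same arms and no noise, which the strategy can compute. The sign rule
\begin{equation}\label{track}
\vartheta_{k,j}=\mathbf 1\{y_{k,j}<p_j(\log k)\},\qquad j=1,\dots,d,
\end{equation}
keeps $y_k$ within $1/k$ of any admissible path with the same starting point (Lemma \ref{lem-track}). So it remains to design a path.

We say that a path \emph{sweeps a set at radius $\rho$} if it passes within $\rho$ of every point of the set. Moving back and forth along parallel lines is inefficient. The length in Remark \ref{rem-cons} is gained at the full rate only when the path heads toward a vertex, and the reverse direction usually does not point to one. Lemma \ref{lem-sweep} instead divides the domain into pieces and fills each with parallel segments. The directions are chosen so that the segments link into one efficient tour.

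\begin{algorithm}[h]
\caption{Strategic Sweeping}\label{alg-sweep}
\textbf{Input:} a tolerance $\eta$, a radius $\rho$, and a polytope $Q\subset\inte K$ with the pieces $D_1,\dots,D_L$ of Lemma \ref{lem-sweep}. Follow the path below, evaluating $f(x_k)$ in each round.
\begin{enumerate}
\item Sweep $K\setminus Q$ at radius $\eta\rho$.
\item Sweep $Q$ at radius $\rho$, with an independently shifted family $P_l$ of segments for each piece $D_l$.
\item Let $P_{\hat l}$ be the family on which the largest value was seen. Sweep $D_{\hat l}$ at radius $\eta\rho$.
\item Move to within $O(\rho^2)$ of the best point seen, and stay there.
\end{enumerate}
\textbf{Output:} the final mean $\hat x_n$.
\end{algorithm}

The pieces and their directions depend only on $K$ and $\eta$. For fixed $\eta$, linking the segments in Step 2 is an assignment problem of size $O(m\log n)$. The random shifts and Step 3 lower the worst-case expected regret from $\rho$ to about $2\kappa_d\rho$.

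\subsection{Two Routes to Polynomial Rates}

The first route changes the weights in the mean. We treat it on any convex body $K\subset\R^d$, for the iteration
\begin{equation}\label{fw}
x_{k+1}=x_k+\gamma_k(a_k-x_k),\qquad a_k\in K,
\end{equation}
from a prescribed $x_1\in K$, with one query at $x_k$ per round. The choice of $a_k$ is unrestricted, so this covers every Frank--Wolfe method with these steps and queries. If $K$ is a polytope and the $a_k$ are vertices, it is a multi-armed decision model. Let $\mathcal R_K(n)$ be the minimax regret of $x_{n+1}$ over $1$-Lipschitz functions on $K$.

Call $(w,\psi)$ a \emph{feasible pair} if $w\ge0$ is measurable, $\psi$ is locally Lipschitz on $\inte K$, and
\begin{equation}\label{feas}
w(x)\|a-x\|_1\le1+\nabla\psi(x)\cdot(a-x)\quad\text{for a.e. }x\in K\text{ and all }a\in K .
\end{equation}
For measurable $Q\subset K$, let $I(Q)$ be the supremum of $\int_Qw$ over all pairs feasible for $K$.

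\begin{Thm}[\textbf{General Weights and Domains}]\label{thm-gen}
Let $\gamma_k\in(0,1)$ be nonincreasing, with $T_n=\sum_{k\le n}\gamma_k\to\infty$ and $\gamma_n^{d-1}T_n\to0$. Then $0<I(K)<\infty$ and
\[
\mathcal R_K(n)=(\kappa_d+o(1))\left(\frac{I(K)}{T_n}\right)^{1/(d-1)} .
\]
If $K$ is a polytope, the $a_k$ may be restricted to its vertices. If these lie in $\{0,1\}^d$, then $I(K)=\int_Kdx/(2V(x))$.
\end{Thm}

For $\gamma_k=(k+1)^{-\alpha}$ with $1/d<\alpha<1$, the regret has order $n^{-(1-\alpha)/(d-1)}$. The exponent tends to the unrestricted optimum $1/d$ as $\alpha\downarrow1/d$.

The second route keeps the model \eqref{run} and widens the queries. By Theorem \ref{thm-rate}, radii $(\log k)^{-\alpha}$ with $\alpha>1/(d-1)$ do not even improve the constant. At the critical order the rate becomes polynomial.

\begin{Thm}[\textbf{Critical Query Radius}]\label{thm-wide}
If $r_k\sim r(\log k)^{-1/(d-1)}$ with $r>0$, then
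\[
\mathcal R(n)=n^{-\beta_*+o(1)},\qquad \frac1{\beta_*}=1+d\exp\left(\frac{I_d}{(2r)^{d-1}}\right).
\]
\end{Thm}

Since $\beta_*\to0$ as $r\to0$, no polynomial rate is possible when $r_k=o((\log k)^{-1/(d-1)})$.

\subsection{SMCO with Excursions}

We now give the strategy behind Theorem \ref{thm-lln}(a). Let $b:[0,\infty)\to(0,1]$ be nonincreasing, with $b(t)\to0$ and $\int_0^\infty b=\infty$. For $i\ge1$ put
\[
G_i=4^{-i}\Z^d\cap(0,1)^d,\qquad \ell_i=3i\,4^{id}.
\]
Choose numbers $\sigma_i<\sigma_i'$ recursively, so that
\[
\sigma_i\ge2\ell_i,\qquad \int_{\sigma_i}^{\sigma_i'}b(s+\ell_i)\,ds=\ell_i,\qquad \sigma_{i+1}>\sigma_i'+\ell_i .
\]
Draw $s_i$ from $[\sigma_i,\sigma_i']$ with density $b(s+\ell_i)/\ell_i$.

\begin{algorithm}[h]
\caption{SMCO with Excursions}\label{alg-exc}
Choose arms arbitrarily while $\log k<s_1$. While $s_i\le\log k<s_{i+1}$, do the following.
\begin{enumerate}
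\item Starting from the current $y_k$, use \eqref{track} to visit all points of $G_i$ along straight segments at full speed. Record $f(x_k)$ on each arrival. Then go to the point $z\in G_i$ with the largest record.
\item From then on, set $\vartheta_{k,j}=0$ if $y_{k,j}>z_j+2^{-i}$, and $\vartheta_{k,j}=1$ if $y_{k,j}<z_j-2^{-i}$. Otherwise use the SMCO rule
$\vartheta_{k,j}=\mathbf 1\{f(x_k+e_j/k)\ge f(x_k-e_j/k)\}$.
\item Whenever $\|x_k-y_k\|>k^{-1/3}$, begin Step 1 afresh.
\end{enumerate}
\end{algorithm}

\begin{Thm}[\textbf{Convergence Rate of a Universal Strategy}]\label{thm-exc}
Algorithm \ref{alg-exc} satisfies \eqref{univ}. If $f\in C^2(\Gamma)$ and every global maximizer is interior with a negative definite Hessian, then
\[
R_f^\theta(n)=O\big(b(\log n)+n^{-2/3}\big).
\]
\end{Thm}

By \eqref{test}, the condition $\int b=\infty$ is also necessary. On these functions a universal strategy can have regret $O(1/(\log n\log\log n))$, but not $O((\log n)^{-1-\eta})$ for any $\eta>0$.

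\section{Conclusion}\label{sec-end}

The two-armed model supports global optimization from a single start, with no knowledge of the objective beyond local evaluations. We have determined its worst-case cost and how that cost depends on the starts, the weights and the query radius. The logarithmic rate is caused by combining equal weights with narrow queries, and relaxing either one restores a polynomial rate.

These are worst-case results. They do not explain the good performance of SMCO on the structured test functions of \cite{CCGYZ}. The exact constants are for the supremum norm; other norms give the same orders, but we have not determined their constants.

\newpage
\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

\section{Lemmas and Proofs}\label{app}

Throughout, $K$ is a convex body with a fixed interior point $o$. In the two-armed model $K=\Gamma$. The constants $c,C>0$ may change from line to line, and do not depend on $n,m,k,\rho$ or $\eps$.

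For $z\in\inte K$ let $|v|_z=\inf\{s>0:z+v/s\in K\}$, which is continuous in $(z,v)$. By homogeneity, \eqref{feas} is equivalent to
\begin{equation}\label{feas2}
w(z)\|v\|_1\le|v|_z+\nabla\psi(z)\cdot v\quad\text{for a.e. }z\text{ and all }v\in\R^d .
\end{equation}
Adding \eqref{feas2} for $v$ and $-v$ shows that the feasible $w$ are essentially bounded on each compact subset of $\inte K$, uniformly over feasible pairs.

A Lipschitz curve $z(\cdot)$ in $\inte K$, run at full speed, is an admissible path of duration $\int|\dot z|_z$. The segment from $y\in K$ to $z\in\inte K$ is run by $u+e^{-t}(y-u)$, where $u$ is the point at which the ray from $y$ through $z$ leaves $K$. Its duration is
\begin{equation}\label{tau}
\tau(y,z)=\log(1+|z-y|_z)\le\log\left(1+\frac{\|z-y\|}{\dist(z,\partial K)}\right).
\end{equation}
The number $e^{-\tau(y,z)}$ is the largest $\alpha\le1$ with $z\in\alpha y+(1-\alpha)K$. Hence $\tau$ satisfies the triangle inequality. Constant paths are admissible.

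\begin{Lem}\label{lem-I}
(a) The supremum defining $I(K)$ may be restricted to pairs that are smooth on a neighborhood of $K$.
(b) If $K$ is a polytope with vertices in $\{0,1\}^d$, then $I(Q)=\int_Qdx/(2V)$.
\end{Lem}

\pf{Lemma \ref{lem-I}}
(a) Take $o=0$, a feasible pair and $\alpha\in(0,1)$. For $h$ in a small ball around $0$ we have $\alpha^2K\subset\alpha K+h\subset\inte K$. Applying \eqref{feas} at $\alpha x+h$ and $\alpha a+h$ shows that $(\alpha w(\alpha x+h),\psi(\alpha x+h))$ is feasible. Average this pair over $h$ with a smooth density on that ball. The result is smooth and feasible, and its weight has integral at least $\int_{\alpha^2K}w$. Let $\alpha\uparrow1$.

(b) By \eqref{cons}, the pair $w=1/(2V)$, $\psi=\frac12\log V$ satisfies \eqref{feas} at the vertices $a$. By convexity it does so for all $a\in K$. Conversely, take any feasible pair and average \eqref{feas} over a distribution on the vertices with mean $x$. By \eqref{cons} this gives $2V(x)w(x)\le1$.
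\epf

\begin{Lem}\label{lem-tube}
Let $(w,\psi)$ be a smooth feasible pair and $W(A)=\int_{A\cap K}w$. Suppose $y_{k_1}\in K$ and $y_{k+1}=y_k+\gamma_k(a_k-y_k)$, with $a_k\in K$ and $\gamma_k\in(0,1)$. Let $\rho_k\in(0,1]$ be nonincreasing. Then
\[
W\Big(\bigcup_{k=k_1}^{k_2}B(y_k,\rho_k)\Big)\le C\rho_{k_1}^{d-1}+\sum_{k=k_1}^{k_2-1}(2\rho_k)^{d-1}\gamma_k\,\big(1+C\rho_k+C\gamma_k\big).
\]
\end{Lem}

\pf{Lemma \ref{lem-tube}}
For any $y,y'$ and $\rho$,
\begin{equation}\label{cube}
\mathrm{vol}\big(B(y',\rho)\setminus B(y,\rho)\big)\le(2\rho)^{d-1}\|y'-y\|_1 .
\end{equation}
On $B(y_{k+1},\rho_k)\cap K$ we have $w\le w(y_k)+C(\rho_k+\gamma_k)$. By \eqref{feas} and Taylor's formula,
\[
w(y_k)\|y_{k+1}-y_k\|_1\le\gamma_k+\psi(y_{k+1})-\psi(y_k)+C\gamma_k^2 .
\]
Add the contributions of the successive cubes, the first of which is at most $C\rho_{k_1}^d$. Since $\rho_k$ is nonincreasing and $\psi$ is bounded, summation by parts bounds the terms involving $\psi$ by $C\rho_{k_1}^{d-1}$.
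\epf

Define a clock by $t_1=0$ and $t_{k+1}=t_k-\log(1-\gamma_k)$. In the model \eqref{run}, $t_k=\log k$.

\begin{Lem}\label{lem-track}
Let $p$ be admissible, and let $(y_k)$ be a noise-free iteration with $y_{k_1}=p(t_{k_1})$.

(a) In the model \eqref{run}, the rule \eqref{track} gives $\|y_k-p(t_k)\|\le1/k$ for $k\ge k_1$.

(b) In the model \eqref{fw}, one can achieve $y_k=p(t_k)$. If $K$ is a polytope and $\gamma_k$ is nonincreasing, one can achieve $\|y_k-p(t_k)\|\le C\gamma_{k_1}$ using vertices only.

(c) In any run of the model \eqref{run}, under any strategy and conditionally on the start of the run,
\[
P\big(\|x_k-y_k\|>k^{-1/3}\text{ for some }k\ge k_1\big)\le C\exp(-ck_1^{1/3}).
\]
\end{Lem}

\pf{Lemma \ref{lem-track}}
Integrating $(e^tp)'=e^t(p+\dot p)$ gives $p(t_{k+1})=(1-\gamma_k)p(t_k)+\gamma_ku_k$ with $u_k\in K$.

(a) The error $\Delta_k=y_k-p(t_k)$ satisfies $\Delta_{k+1}=(1-\gamma_k)\Delta_k+\gamma_k(\vartheta_k-u_k)$. In each coordinate the two terms have opposite signs. So $\|\Delta_{k+1}\|\le\max\{(1-\gamma_k)\|\Delta_k\|,\gamma_k\}$, and the claim follows by induction.

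(b) For the first claim take $a_k=u_k$. For the second, write $u_k=\sum_i\mu_{k,i}v_i$ as a convex combination of the vertices. Put $\Delta_{k_1}=0$. In round $k$, choose the vertex $v_i$ with the largest $\Delta_{k,i}$, and set $\Delta_{k+1}=(1-\gamma_k)\Delta_k+\gamma_k(\mu_k-e_i)$. The entries of $\Delta_k$ sum to zero, so the largest is nonnegative. By induction all entries are at least $-\gamma_{k_1}$. Finally, $p(t_k)-y_k=\sum_i\Delta_{k,i}v_i$.

(c) We have $k(x_k-y_k)=\sum_{k_0\le l<k}\xi_l$. Apply Hoeffding's inequality and sum over $k$.
\epf

The next two lemmas construct the sweeps. Let $K_h=o+(1-h)(K-o)$. Its points are at distance at least $c_0h$ from $\partial K$, where $c_0=\dist(o,\partial K)$.

\begin{Lem}\label{lem-bdry}
For $0<\lambda<1/8$ and all small $\rho$, there is an admissible path from $o$ to $o$ that sweeps $K\setminus K_\lambda$ at radius $\rho$ in time at most $C\sqrt\lambda\log(1/\lambda)\rho^{1-d}$. Here $C$ depends only on $K$ and $o$.
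\end{Lem}

\pf{Lemma \ref{lem-bdry}}
It suffices to sweep at radius $C\rho$. Consider the levels $h\in\{\rho,2\rho,\dots\}$ with $h\le2\lambda$. Consider also the two-dimensional planes $\Sigma$ obtained by fixing any $d-2$ coordinates at values in $\rho\Z$. Whenever $\Sigma$ meets $\inte K_h$, we traverse the closed convex curve $\Sigma\cap\partial K_h$. There are at most $C\rho^{2-d}$ curves at each level.

Every point of $K\setminus K_\lambda$ is within $C\rho$ of some $x\in\partial K_h$ at one of these levels. Take an outer normal $\nu$ at $x$ and an index $j$ with $|\nu_j|\ge\|\nu\|_1/d$. Move $x$ by $C\rho$ toward $o$, and then round $d-2$ coordinates other than $j$. This gives a point of $\Sigma\cap\inte K_h$ within $C\rho$ of $x$, for a plane $\Sigma$ parallel to $e_j$. From there, the ray in direction $\mathrm{sgn}(\nu_j)e_j$ crosses the supporting hyperplane at $x$ within distance $C\rho$. It meets $\Sigma\cap\partial K_h$ no later than that, which proves the covering property.

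For the duration, use Euclidean arc length. A curve at level $h$ has bounded length and total turning $2\pi$. So it splits into $O(h^{-1/2})$ arcs, on each of which the length and the variation of the tangent angle are at most $c_1\sqrt h$, where $c_1^2=c_0/2$. Let $z$ be a point of an arc, with unit tangent $v$ and remaining length $l$. Then $z+lv$ is within $c_0h/2$ of the end of the arc, which lies in $K_h$. Hence $z+(l+c_0h/2)v\in K$, and $|v|_z\le1/(l+c_0h/2)$.

Each arc therefore takes time at most $C\log(1/h)$. By \eqref{tau}, so does travel between $o$ and the curve. The total time is at most
\[
C\rho^{2-d}\sum_hh^{-1/2}\log(1/h)\le C\rho^{1-d}\sqrt\lambda\log(1/\lambda).
\]
\epf

\begin{Lem}\label{lem-sweep}
Let $Q\subset\inte K$ be a full-dimensional convex polytope and $\eta>0$. There is a partition of $Q$ into convex polytopes $D_1,\dots,D_L$, with diameters as small as desired, such that the following holds for all small $\rho$. There are independent random sets $P_1,\dots,P_L$, each a finite union of segments in $\inte K$, for which:

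(a) every $x\in D_l$ has $\dist(x,P_l)\le\rho$, and $P(\dist(x,P_l)\le s)=(s/\rho)^{d-1}$ for $0\le s\le\rho$;

(b) for every realization, some admissible path from $o$ to $o$ traverses all the $P_l$ in time at most $(I(Q)+\eta)(2\rho)^{1-d}$.
\end{Lem}

\pf{Lemma \ref{lem-sweep}}
Let $\Psi$ be the set of functions on $\inte K$ with $\psi(o)=0$ and $\psi(y)-\psi(z)\le\tau(y,z)$ for all $y,z$. It is convex. By \eqref{tau} and the Arzel\`a--Ascoli theorem, it is compact for locally uniform convergence.

Let $\mathcal J$ be the set of vector fields $J$ on $Q$ that are constant on each piece of a finite partition into convex polytopes, with $\|J\|_1=1$ and no zero coordinate. Put
\[
\mathcal E(J,\psi)=\int_Q\big(|J(z)|_z+J(z)\cdot\nabla\psi(z)\big)\,dz .
\]
By the divergence theorem on each piece, the second term is a bounded linear functional of $\psi$ in the uniform norm on $Q$. So $\mathcal E(J,\cdot)$ is continuous and affine on $\Psi$.

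\emph{Step 1: the closure of $\{\mathcal E(J,\cdot):J\in\mathcal J\}$ in $C(\Psi)$ is convex.}
Take $J_1,J_2\in\mathcal J$ and $\alpha\in(0,1)$. Work on one piece $D$ of a common refinement of their partitions. If $J_1=J_2$ on $D$, keep that value. Otherwise put $v=J_1-J_2$ and choose a unit vector $\nu\perp v$, which is possible because $d\ge2$.Let $\chi$ be the $1$-periodic function equal to $1-\alpha$ on $[0,\alpha)$ and to $-\alpha$ on $[\alpha,1)$. The field
\[
J^h(z)=\alpha J_1+(1-\alpha)J_2+\chi(\nu\cdot z/h)\,v
\]
takes the values $J_1$ and $J_2$ on alternating slabs. Since $\chi(\nu\cdot z/h)\to0$ weakly as $h\to0$,
\[
\int_D|J^h|_z\to\alpha\int_D|J_1|_z+(1-\alpha)\int_D|J_2|_z .
\]
Let $D'$ be the orthogonal projection of $D$ onto $v^\perp$, and let $z^\pm(z')$ be the ends of the chord of $D$ above $z'\in D'$. Integration along $v$ gives
\[
\int_D\chi(\nu\cdot z/h)\,v\cdot\nabla\psi\,dz=\|v\|_2\int_{D'}\chi(\nu\cdot z'/h)\,[\psi(z^+)-\psi(z^-)]\,dz' .
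\]
As $\psi$ ranges over $\Psi$, the brackets form a bounded equicontinuous family on $D'$. So the right side tends to zero uniformly in $\psi$. Summing over the pieces, $\mathcal E(J^h,\cdot)\to\alpha\mathcal E(J_1,\cdot)+(1-\alpha)\mathcal E(J_2,\cdot)$ uniformly.

\emph{Step 2: choice of the field.}
Sion's theorem \cite{Sion} allows infimum and supremum to be interchanged for a separately continuous and affine function on a product of two convex sets, one of them compact. With Step 1 it gives
\[
\inf_{J\in\mathcal J}\sup_{\psi\in\Psi}\mathcal E(J,\psi)=\sup_{\psi\in\Psi}\inf_{J\in\mathcal J}\mathcal E(J,\psi).
\]
For fixed $\psi$, the inner infimum on the right equals $\int_Qw_\psi$, where
\[
w_\psi(z)=\min_{\|v\|_1=1}\big(|v|_z+v\cdot\nabla\psi(z)\big).
\]
Indeed, one can take a measurable near-minimizer with finitely many values, none with a zero coordinate, and approximate it in measure by fields in $\mathcal J$. The integrand is bounded, so the integrals converge.

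Differentiating $\psi(z)-\psi(z+tv)\le\tau(z,z+tv)$ at $t=0$ shows that $w_\psi\ge0$. By \eqref{feas2}, $(w_\psi,\psi)$ is feasible, so $\int_Qw_\psi\le I(Q)$. We can therefore fix $J\in\mathcal J$ with
\begin{equation}\label{goodJ}
\sup_{\psi\in\Psi}\mathcal E(J,\psi)\le I(Q)+\eta/3 .
\end{equation}
Let $D_1,\dots,D_L$ be its pieces, subdivided as finely as desired.

\emph{Step 3: parallel segments.}
Fix a piece $D_l$, and reflect coordinates so that the value $J$ on it has positive entries. Let $H=\{z:\sum_jz_j=0\}$ and $\Lambda=\Z^d\cap H$. Write points as $z=u+tJ$ with $u\in H$. Since $\sum_jJ_j=1$, we have $dz=du\,dt$ when $du$ is normalized so that $\Lambda$ has covolume one.

Let $S\subset H$ be the projection of $[-\frac12,\frac12]^d$ along $J$. Almost every line that meets this cube enters through exactly one face $\{z_j=-\frac12\}$, and that face projects to a set of measure $J_j$. So $S$ has measure one.

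Also $S+\Lambda=H$. To see this, note that for almost every $z$ the function
\[
t\mapsto\sum_j\lfloor z_j-tJ_j+\tfrac12\rfloor
\]
decreases from $+\infty$ to $-\infty$ in unit jumps. At a time when it vanishes, the integer parts form a point of $\Lambda$ within distance $\frac12$ of $z-tJ$. Thus the closed set $S+\Lambda$ is dense. It follows that the translates of $S$ by $\Lambda$ tile $H$.

Take $U_l$ uniform on $H/\Lambda$, independently for each $l$. Let $P_l$ consist of the lines $u+\R J$, $u\in2\rho(U_l+\Lambda)$, intersected with $D_l+B(0,\rho)$ and oriented by $J$. A point $u_0+tJ$ is within distance $s$ of the line through $u$ exactly when $u-u_0\in2sS$. Since $2sS\subset2\rho S$ for $s\le\rho$, the tiling property proves (a).

\emph{Step 4: linking the segments.}
List the segments of all the $P_l$, with starts $z_i^-$ and ends $z_i^+$. There are at most $C_1\rho^{1-d}$ of them, where $C_1$ depends on the partition. For continuous $g$, the sum of the integrals $\int g\,dt$ along the segments of $P_l$, multiplied by $(2\rho)^{d-1}$, is a Riemann sum. It tends to $\int_{D_l}g$ uniformly in $U_l$. Hence, for $\psi\in C^1$,
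\begin{equation}\label{riem}
(2\rho)^{d-1}\sum_i\big[\tau(z_i^-,z_i^+)+\psi(z_i^+)-\psi(z_i^-)\big]\longrightarrow\mathcal E(J,\psi).
\end{equation}
Both sides are Lipschitz in $\psi$, uniformly in $\rho$, for the uniform norm on a compact neighborhood of $Q$. By density and compactness, \eqref{riem} holds uniformly over $\Psi$.

Let $\pi$ be a permutation minimizing $\sum_i\tau(z_i^+,z^-_{\pi(i)})$. By duality for the assignment problem, the minimum equals $\sum_i(\alpha_i-\beta_i)$ for some numbers with $\alpha_i-\beta_j\le\tau(z_i^+,z_j^-)$ for all $i,j$. Put
\[
\psi(y)=\min_j\{\beta_j+\tau(y,z_j^-)\}.
\]
By the triangle inequality, $\psi-\psi(o)\in\Psi$. Moreover $\psi(z_i^+)\ge\alpha_i$ and $\psi(z_i^-)\le\beta_i$. So the links from $z_i^+$ to $z^-_{\pi(i)}$ take total time at most $\sum_i[\psi(z_i^+)-\psi(z_i^-)]$. By \eqref{goodJ} and \eqref{riem}, the segments and links form closed loops of total duration at most $(I(Q)+\eta/2)(2\rho)^{1-d}$.

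There are at most $C_1\rho^{1-d}$ loops. Fix a finite $\zeta$-dense subset of $Q$, and attach each loop to one of its points by a round trip of duration at most $C\zeta$. For small $\zeta$, chosen independently of $\rho$, these trips take at most $(\eta/4)(2\rho)^{1-d}$ in total. One tour from $o$ through the finite set joins all the loops and takes time $O(1)$. This proves (b).
\epf

\pf{the lower bounds in Theorems \ref{thm-rate} and \ref{thm-gen}}
Run a given strategy on $f\equiv0$. Let $\mathcal S_\eps$ be the union of the cubes of radius $\eps$ around all its queries and its reported point. In the model \eqref{run}, these points are first projected by $\Pi$.

For $z\in K$ put $f_z(x)=(\eps-\|x-z\|)_+$, and run the strategy on $f_z$ with the same randomness. If $z\notin\mathcal S_\eps$, then by induction all answers are the same, and the loss is $\eps$. Fix a smooth feasible pair with $W(K)>0$. Averaging over $z$ with weight $w$ gives
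\begin{equation}\label{hide}
\sup_fR^\theta_f(n)\ge\eps\left(1-\frac{E[W(\mathcal S_\eps)]}{W(K)}\right).
\end{equation}
Let $T=m\log n$ or $T=T_n$, as appropriate, and define $\eps$ by $(2\eps)^{d-1}T=W(K)/d$. We claim that
\begin{equation}\label{claim}
E[W(\mathcal S_\eps)]\le(2\eps)^{d-1}T+o(1).
\end{equation}
Given this, \eqref{hide} is at least $(\kappa_d-o(1))(W(K)/T)^{1/(d-1)}$, and Lemma \ref{lem-I} completes the proof.

For Theorem \ref{thm-gen}, \eqref{claim} follows from Lemma \ref{lem-tube} with $\rho_k=\eps$, because $\sum_{k\le n}\gamma_k^2=o(T_n)$.

For $m$ runs with $r_k=O(1/k)$, split each run by index into three ranges.
\begin{itemize}
\item The rounds with $k\le1/\eps$ make at most $q/\eps$ queries. They contribute at most $C\eps^{d-1}$.
\item For $1/\eps<k\le\eps^{-4}$, the cubes lie in $B(\Pi x_k,C\eps)$, and $\|x_{k+1}-x_k\|_1\le C/k$. By \eqref{cube}, these rounds contribute at most $C\eps^{d-1}\log(1/\eps)$.
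\item For $k>\eps^{-4}$, the cubes lie in $B(y_k,(1+o(1))\eps)$. By Lemma \ref{lem-track}(c), this holds in all runs outside an event of probability $Cm\exp(-c\eps^{-4/3})=o(1)$. A run has at most $n$ rounds, so Lemma \ref{lem-tube} bounds this part by $C\eps^{d-1}+(1+o(1))(2\eps)^{d-1}\log n$.
\end{itemize}
The reported point contributes $O(\eps^d)$. Since $\log(1/\eps)=o(\log n)$, summing over the runs proves \eqref{claim}.

For a single start with $\sum r_k^{d-1}/k<\infty$, fix a large $k_1$ and put $\bar r_k=r_k+k^{-1/3}$. The rounds before $k_1$ contribute $O(\eps^d)$. Outside the event in Lemma \ref{lem-track}(c), the later cubes lie in $B(y_k,\rho_k)$ with $\rho_k=\eps+\bar r_k$. Apply Lemma \ref{lem-tube} and the inequality
\[
\rho_k^{d-1}\le(1+\eta)\eps^{d-1}+C_\eta\bar r_k^{d-1}.
\]
Letting $n\to\infty$, then $k_1\to\infty$, and then $\eta\to0$ gives \eqref{claim}.
\epf

\pf{Remark \ref{rem-lower}}
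Use \eqref{hide} with Lebesgue measure in place of $W$. The estimate for the second range above applies to all $k>1/\eps$, and gives $\mathrm{vol}(\mathcal S_\eps)\le Cm\eps^{d-1}\log n$. Choose $\eps$ so that this is $1/2$. For $C^s$, replace $f_z$ by $c\eps^s\varphi((x-z)/\eps)$, where $\varphi$ is smooth, supported in $B(0,1)$ and equal to $1$ at the origin. For queries on axis-parallel lines, apply \eqref{cube} in dimension $d-1$ to each of the $d$ coordinate projections of the run. This gives $\mathrm{vol}(\mathcal S_\eps\cap\Gamma)\le Cm\eps^{d-2}\log n$.
\epf

\pf{the upper bounds in Theorems \ref{thm-rate} and \ref{thm-gen}}
Fix $\eta\in(0,1)$, and measure durations in units of $(2\rho)^{1-d}$. By Lemma \ref{lem-bdry}, choose $\lambda$ so that $K\setminus K_\lambda$ can be swept at radius $\eta\rho$ in at most $\eta$ units. Choose a convex polytope $Q$ with $K_\lambda\subset Q\subset\inte K$.

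By Lemma \ref{lem-sweep}, Step 2 of Algorithm \ref{alg-sweep} takes at most $I(Q)+\eta$ units. We have $I(D_l)\le C_Q\mathrm{vol}(D_l)$. So if the pieces are small enough, the same lemma applied to $D_{\hat l}$ bounds Step 3 by $\eta$ units. We also take $L\ge2$. In Step 4, if $z\in K$ is the best point seen, after projection, we go to $(1-\rho^2)z+\rho^2o$. By \eqref{tau} this takes time $O(\log(1/\rho))$. The initial trip to $o$, and a pause of length one after each step, take time $O(1)$. The total is at most $I(Q)+3\eta+o(1)$ units.

Define $\rho$ by
\[
(2\rho)^{d-1}T=I(Q)+4\eta .
\]
For large $n$, the whole path then takes time at most $(1-2\eta')T$, for some $\eta'>0$ independent of $n$.

In Theorem \ref{thm-gen}, begin the path from the current iterate at the first $k_1$ with $T_{k_1}\ge\eta'T_n$. Enough time remains, and $\gamma_{k_1}=o(\rho)$ by assumption. Lemma \ref{lem-track}(b) follows the path with error $o(\rho)$.

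In Theorem \ref{thm-rate}, give each run at least $\lfloor n/m\rfloor$ rounds. Start it with index $1$ at the point of the path reached so far. Hold it there until index $\lceil\rho^{-4}\rceil$, and then continue along the path. Each run advances the path by time $(1-o(1))\log n$, which suffices. By Lemma \ref{lem-track}, the error while advancing is $o(\rho)$, outside an event of probability $Cm\exp(-c\rho^{-4/3})=o(\rho)$.

In both cases, outside that event, the largest value seen on any part of the path differs from the maximum of $f$ on that part by at most a deterministic $\zeta=o(\rho)$. The final value is within $o(\rho)$ of the largest value seen.

Let $x^*$ maximize $f$. If $x^*\notin Q$, Step 1 makes the regret at most $\eta\rho+o(\rho)$. If $x^*\in D_l$, put
\[
X=\dist(x^*,P_l),\qquad Y=f(x^*)-\max_{l'\ne l}\max_{P_{l'}}f .
\]
These two variables are independent. The loss is always at most $Y+o(\rho)$. If $X<Y-2\zeta$, then $\hat l=l$, and Step 3 makes the loss at most $\eta\rho+o(\rho)$. Conditioning on $Y$ and using Lemma \ref{lem-sweep}(a),
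\begin{align*}
R^\theta_f(n)&\le\eta\rho+E\big[Y\,\mathbf 1\{X\ge Y-2\zeta\}\big]+o(\rho)\\
&\le\eta\rho+\max_{0\le s\le\rho}s\big(1-(s/\rho)^{d-1}\big)+o(\rho)=(2\kappa_d+\eta+o(1))\rho,
\end{align*}
uniformly in $f$.

Since $I(Q)<\infty$, comparison with the lower bound shows that $I(K)<\infty$. A small constant $w$ with $\psi=0$ shows that $I(K)>0$. Finally use $I(Q)\le I(K)$ and let $\eta\to0$. The explicit values of $I(K)$, including $I(\Gamma)=I_d$, are given by Lemma \ref{lem-I}(b).
\epf

\pf{Theorem \ref{thm-wide}}
Put $\eps=n^{-\beta}$, and note that $\beta_*<1/(d+1)\le1/3$.

\emph{Upper bound.} Let $0<\beta<\beta_*$, and let $\eta>0$ be small. Split $\Gamma$ into a thin boundary layer and finitely many small cubes. By Lemmas \ref{lem-I}(b), \ref{lem-bdry} and \ref{lem-sweep}, region $j$ can be swept at any small radius $\rho$ in time $A_j(2\rho)^{1-d}$. Here $\sum_jA_j\le I_d+\eta$, and $\max_jA_j$ can be made as small as desired.

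Go to $o$ and wait until time $d\log(1/\eps)$. Then sweep the regions in turn. A sweep begun at time $t$ uses the radius $\rho=(1-\eta)rt^{-1/(d-1)}$, so it ends by time
\[
t\left(1+\frac{A_j}{(2r(1-\eta))^{d-1}}\right).
\]
If $\max_jA_j$ is small and $n$ is large, then $r_k\ge(1+\eta/2)\rho$ throughout that sweep. All sweeps end by time
\begin{equation}\label{endtime}
d\log(1/\eps)\exp\left(\frac{I_d+\eta}{(2r(1-\eta))^{d-1}}\right)+O(1).
\end{equation}

Group the rounds of each sweep into blocks of $\lceil(3\rho/\eps)^d\rceil$ rounds, pausing at the end to complete the last block. In each block, query all points of $\eps\Z^d$ within $(1+\eta/4)\rho$ of the position of the path at the start of the block. Since $k\ge\eps^{-d}$, a block lasts time $O(\rho^d)=o(\rho)$. By Lemma \ref{lem-track}, all these queries are in range outside an event of probability $o(\eps)$. On that event, out-of-range queries are skipped.

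Outside that event, some query is within $\eps$ of a maximizer. Moving to within $\eps$ of the best projected query takes time $\log(1/\eps)+O(1)$. For small $\eta$ and large $n$, the sum of this and \eqref{endtime} is less than $\log n$. The regret is $O(\eps+n^{-1/3})=O(n^{-\beta})$.

\emph{Lower bound.} Let $\beta_*<\beta<1/(d+1)$. Then
\[
A:=(2r)^{d-1}\log\frac{1-\beta}{d\beta}<I_d .
\]
Fix a smooth feasible pair with $W(\Gamma)>A$. Suppose that a strategy has regret at most $\eta\eps$ on every $1$-Lipschitz function. Run it on $g(x)=(\eps-\|x\|)_+$, and form $\mathcal S_{2\eps}$ from this run as before.

If $z\notin\mathcal S_{2\eps}$, the run on $\max\{g,(2\eps-\|x-z\|)_+\}$ is identical and loses at least $\eps$. Hence
\begin{equation}\label{mustcover}
E[W(\mathcal S_{2\eps})]\ge(1-\eta)W(\Gamma).
\end{equation}
The regret bound for $g$ gives $P(\|\Pi\hat x_n\|<\eps)\ge1-\eta$. Together with Lemma \ref{lem-track}(c), this shows that with probability at least $1-\eta-o(1)$,
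\[
\|y_{n+1}\|\le2\eps\quad\text{and}\quad\|x_k-y_k\|\le k^{-1/3}\ \text{ for all }k\ge k_1:=\lceil\eta\eps^{-d}\rceil .
\]
Work on this event. Each coordinate of $ky_k$ is nondecreasing, so $\|y_k\|\le\eta$ for $k_2\le k\le n+1$, where $k_2=\lceil2\eps(n+1)/\eta\rceil$.

The rounds before $k_1$, the rounds after $k_2$ and the reported point therefore contribute at most $C\eta+o(1)$ to $W(\mathcal S_{2\eps})$, with $C$ independent of $\eta$. For the remaining rounds use Lemma \ref{lem-tube} with $\rho_k=2\eps+r_k+k^{-1/3}$. They contribute at most
\[
(1+o(1))\sum_{k=k_1}^{k_2}\frac{(2r)^{d-1}}{k\log k}+o(1)=A+o(1).
\]
So $E[W(\mathcal S_{2\eps})]\le A+C\eta+o(1)$. For small fixed $\eta$ and large $n$ this contradicts \eqref{mustcover}. Thus $\mathcal R(n)\ge\eta n^{-\beta}$.
\epf

\pf{Theorem \ref{thm-exc}}
By \eqref{tau}, each segment in Step 1 of Algorithm \ref{alg-exc} takes time at most $\log(1+4^i)\le2i$. There are at most $4^{id}$ segments. So Step 1 takes time at most $\ell_i-2$, including rounding to whole rounds.

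Fix a large index $k$, put $t=\log k$, and let $i$ be the last index with $s_i\le t$. Then $i\to\infty$ as $k\to\infty$, uniformly over realizations. The intervals $[\sigma_j,\sigma_j'+\ell_j]$ are disjoint and $b$ is nonincreasing. Hence
\[
P\big(t\in[s_j,s_j+\ell_j]\text{ for some }j\big)\le\sup_j\frac1{\ell_j}\int_{t-\ell_j}^tb(s+\ell_j)\,ds\le b(t).
\]
By Lemma \ref{lem-track}(c), the probability that Step 3 is invoked at any index at least $\sqrt k$ is $O(\exp(-ck^{1/6}))$.

Work outside these two events. Since $t-\ell_i\ge t/2$, the latest execution of Step 1 ended before time $t-1$, and Step 3 has not been invoked since it began. Since $\sigma_i\ge9i$, all its records were taken within $C16^{-i}$ of their grid points. Also $\|x_k-z\|\le C2^{-i}$ by Step 2. Uniform continuity of $f$ now gives \eqref{univ}.

Under the further assumptions put $g=\max f-f$. There are finitely many maximizers. Near them, $\sqrt g$ is Lipschitz and comparable to the distance to the nearest maximizer, and $\|\nabla f\|_1\ge c\sqrt g$. At the end of Step 1, both $g(z)$ and the value of $g$ at the noise-free mean are at most $C16^{-i}$.

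Consider a later index $l\le k$ at which $y_l$ is near a maximizer and the SMCO rule is used in every coordinate. Each difference quotient is within $Cl^{-1/3}$ of $\partial_jf(y_l)$. Since $y_l$ is away from $\partial\Gamma$,
\[
\nabla f(y_l)\cdot(\vartheta_l-y_l)\ge c\|\nabla f(y_l)\|_1-Cl^{-1/3}.
\]
For $h_l=\sqrt{g(y_l)}$, Taylor's formula gives
\[
h_{l+1}^2\le h_l^2-\frac{ch_l-Cl^{-1/3}}{l+1}.
\]
Hence, for a large constant $C'$, the quantity $h_l-C'l^{-1/3}$ falls by at least $c/l$ whenever it is positive. It never changes by more than $C/l$.

By induction $h_l\le C4^{-i}$. So $y_l$ stays within $C4^{-i}$ of the same maximizer, and therefore of $z$. For large $i$, the restriction to distance $2^{-i}$ is thus never active. Moreover, from time $C4^{-i}<1$ after Step 1 onward, $h_l\le Cl^{-1/3}$. It follows that $g(x_k)\le Ck^{-2/3}$. Adding the two exceptional events, with $k=n+1$, proves the bound.
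\epf

\pf{Theorem \ref{thm-lln}}
Part (a) is contained in Theorem \ref{thm-exc}.

For (b), fix $f$ and a closed cube $B\subset\inte\Gamma$. Choose a continuous $\tilde f$ that equals $f$ outside $B$ and has $\max\tilde f\ge\max f+1$. Consider the event that, in the run on $f$, no query and no mean ever lies in $B$. On this event the run on $\tilde f$ is identical and loses at least $1$ at all times. By \eqref{univ}, the event has probability zero.

Taking cubes with rational centers and radii, we find that the queries and means are almost surely dense in $\Gamma$. Only finitely many are produced by any given round, and $r_k\to0$. So every point of $\Gamma$ is a cluster point of $(x_k)$.

If $f$ is not constant, $f(x_k)$ therefore does not converge. Choose $z\in\Gamma$ and $s>0$ such that $f\le\max f-s$ on $B(z,2s)$. The mean lies in $B(z,s)$ at arbitrarily large indices, and $\|x_{k+1}-x_k\|\le C/k$. After each such index it stays in $B(z,2s)$ for a block of indices whose reciprocals sum to at least $cs$. Hence $\sum_k(\max f-f(x_k))/k=\infty$ almost surely. Taking expectations gives \eqref{test}.
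\epf

\end{document}
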